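\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
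\newcommand{\err}{\mathfrak{e}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf On Sunspots and the Convergence Problem\\ for Elliptic Master Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite horizon, a smooth solution of the master equation excludes sunspot equilibria and forces the closed-loop Nash equilibria of the $N$-player games to converge. We show that both statements fail for discounted infinite-time games, even when the deterministic mean field equilibrium is unique. For every discount rate, we construct a smooth game on a circle, with unit noise, bounded controls and a separable Hamiltonian, whose elliptic master equation has exactly one smooth solution. From every initial distribution there is exactly one deterministic equilibrium, and it tends exponentially fast to a common steady state. Nevertheless, the game has a sunspot equilibrium that leaves this steady state forever. For every large $N$, it also has an exact, non-symmetric, stationary Markov Nash equilibrium that stays a fixed distance from the mean field prediction. We further prove that a local convergence theorem survives, on tori of any dimension and without monotonicity. If a smooth solution of the master equation satisfies a linear determinacy condition, then for large $N$ there is a symmetric Nash equilibrium whose values are within $C/N$ of it, and every solution of the Nash system is either that close or at a distance bounded below independently of $N$.
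\end{abstract}

\noindent{\bf Keywords.} discounted infinite-time mean field games, elliptic master equations, sunspot equilibria, weak uniqueness, convergence problem, Nash systems.

\section{Introduction}

Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC} introduced mean field games to describe Nash equilibria of games with many weakly interacting players. On a finite horizon, the master equation justifies this description. If it has a smooth solution, then the mean field equilibrium is unique, no equilibrium can depend on an extrinsic random signal, and the closed-loop equilibria of the $N$-player games converge \cite{CDLL,DLR}. Monotonicity is needed only to produce the smooth solution. A general account is given in \cite{CD}.

In this paper, we ask whether the same is true on an infinite horizon with a discount rate $r>0$. Given the population flow $(\mu_t)_{t\ge0}$, a player on a torus solves
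\begin{equation}\label{eq:game}
\min_\alpha\ \E\int_0^\infty e^{-rt}\big[f(X_t,\alpha_t)+F(X_t,\mu_t)\big]\rmd t,
\qquad \rmd X_t=b(X_t,\alpha_t)\rmd t+\rmd B_t,
\end{equation}
with controls in a compact set $A$. Put $H(x,p)\triangleq\min_{a\in A}\{b(x,a)\cdot p+f(x,a)\}$ and $\hat b\triangleq\pa_pH$. The elliptic master equation is
\begin{equation}\label{eq:master}
\begin{split}
rU(x,\mu)={}&\tfrac12\Delta U(x,\mu)+H(x,DU(x,\mu))+F(x,\mu)\\
&+\int\Big[\tfrac12\dv_{\tilde x}\pa_\mu U(x,\mu,\tilde x)+\pa_\mu U(x,\mu,\tilde x)\cdot\hat b(\tilde x,DU(\tilde x,\mu))\Big]\mu(\rmd\tilde x).
\end{split}
\end{equation}
Stationary Markov equilibria of the $N$-player game are given by the Nash system
\begin{equation}\label{eq:nash}
rv^i=\tfrac12\sum_{j=1}^N\Delta_jv^i+H(x_i,D_iv^i)+\sum_{j\ne i}\hat b(x_j,D_jv^j)\cdot D_jv^i+F(x_i,m^i_\bx),\qquad 1\le i\le N,
\end{equation}
where $m^i_\bx$ is the empirical measure of the players other than $i$.

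Cardaliaguet and Porretta \cite{CP} studied (\ref{eq:master}) under Lasry--Lions monotonicity. Our starting point is the work of Song and Yang \cite{SY}, continued in \cite{SY2}. They represent equilibria on the real line by classical solutions of (\ref{eq:master}), and they show by an example that the equation can have several such solutions. They remove this ambiguity through the uniqueness of the solution of an infinite-time forward-backward stochastic differential equation (FBSDE), and they pass from strong uniqueness to uniqueness in law by a Yamada--Watanabe theorem. This suggests the following question. Suppose that (\ref{eq:master}) has a smooth solution \emph{and} that the equilibrium is unique from every initial distribution. Does the master equation then describe all equilibria with a random population flow, and all limits of (\ref{eq:nash})?

Our main result is that it describes neither. For every $r>0$ we construct a smooth game on a circle with the following properties.
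\begin{itemize}
\item Equation (\ref{eq:master}) has exactly one smooth solution $U$. From every initial distribution there is exactly one deterministic equilibrium, and it converges exponentially fast to a steady state $\bar\mu$ (Theorem \ref{thm:unique}).
\item There is an equilibrium driven by a payoff-irrelevant two-state Markov chain that starts at $\bar\mu$ and, from time $1$ on, stays a fixed distance from $\bar\mu$ (Theorem \ref{thm:sunspot}).
\item For every large $N$, the system (\ref{eq:nash}) has a classical solution at distance at least $1/3$ from $U$. In this equilibrium the empirical measure spends at least $99\%$ of the time a fixed distance from $\bar\mu$ (Theorem \ref{thm:leader}).
\end{itemize}
The last equilibrium is exact, stationary and Markov, and it uses no external signal. It is not symmetric: all players coordinate on the position of player $1$, although the data of the game give that player no special role. The example does not contradict \cite{SY}, where a monotonicity condition is assumed and the laws in the FBSDE are unconditional.

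We also prove a positive result, in any dimension and without monotonicity. Call a smooth solution $U$ linearly determinate if the linearized equation for deviations from $U$ has no nonzero bounded solution. Under this condition there are $\delta_0,C>0$ such that, for large $N$, every solution of (\ref{eq:nash}) satisfies
\begin{equation}\label{eq:gap}
\max_{i,\bx}|v^i(\bx)-U(x_i,m^i_\bx)|\le \frac CN\qquad\text{or}\qquad
\max_{i,\bx}|v^i(\bx)-U(x_i,m^i_\bx)|>\delta_0,
\end{equation}
and a symmetric solution of the first kind exists (Theorem \ref{thm:local}). Our example is linearly determinate, so both cases of (\ref{eq:gap}) occur in one game.

The convergence problem has a large literature. On a finite horizon, Lacker \cite{La} showed that limits of closed-loop equilibria are weak mean field equilibria, whose flow may be random. He also gave weak equilibria that are not mixtures of deterministic ones, in a game with several deterministic equilibria. For discounted games, Jackson and Tangpi \cite{JT} proved convergence of open-loop equilibria under displacement semi-monotonicity; see also \cite{CZ} for long horizons. For ergodic costs, convergence can fail \cite{CR,Erg}. In that setting the behavior on a finite time interval costs nothing, and the equilibria of \cite{CR} rely on punishments. Neither feature is present in our example. Theorem \ref{thm:local} starts from the method of \cite{CDLL}, which compares $v^i$ with $U(x_i,m_\bx^i)$ along the equilibrium trajectories. To obtain an estimate that does not grow with the horizon, we combine it with the principle that few players can be pivotal at once \cite{FLP,La}.

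Sunspot equilibria go back to Azariadis \cite{Az} and Cass--Shell \cite{CS}. Their relation to the multiplicity of deterministic equilibria has been studied in overlapping generations models, for instance in \cite{AG,DGK}. Our construction embeds in (\ref{eq:game}), up to small errors, the planar equation
\begin{equation}\label{eq:toy}
y_t=\E\Big[\int_t^\infty e^{-\rho(s-t)}g(y_s)\rmd s\,\Big|\,\cF_t\Big].
\end{equation}
If the origin is globally asymptotically stable for the vector field $g(y)-\rho y$, then $y=0$ is the only bounded deterministic solution. A solution driven by a two-state chain, however, is a steady state of two copies of this field coupled by diffusion. That diffusion can destroy global stability is a known phenomenon in reaction-diffusion theory; see Smale \cite{Sm} and, for equal diffusivities, Weinberger \cite{We}. The work lies in realizing (\ref{eq:toy}) in a game with a smooth master equation, and in obtaining exact $N$-player equilibria from it.

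The paper is organized as follows. Section \ref{sec:pre} fixes notation, and Section \ref{sec:games} defines the equilibria. Section \ref{sec:nash} proves a continuation principle for the Nash system and the alternative (\ref{eq:gap}). Section \ref{sec:example} constructs the game and proves uniqueness. Section \ref{sec:sun} constructs the sunspot equilibrium and the non-convergent Nash equilibria.

\section{Preliminaries}\label{sec:pre}

Let $\T=\R^d/\ell\mathbb Z^d$ with $\ell>0$. Let $\cP$ be the compact space of probability measures on $\T$, with the Wasserstein distance $\cW_1$, and write $\la\phi,\mu\ra=\int\phi\,\rmd\mu$. The symbols $D$ and $\Delta$ refer to the space variable. For $\bx\in\T^N$ we set
\[
m_\bx\triangleq\frac1N\sum_j\delta_{x_j},\qquad m^i_\bx\triangleq\frac1{N-1}\sum_{j\ne i}\delta_{x_j}.
\]

We call $U:\T\times\cP\to\R$ \emph{smooth} if $U$ and its Lions derivatives $\pa_\mu U$, $\pa^2_\mu U$ have jointly continuous derivatives of all orders in their space variables. We use two standard facts \cite{CDLL,CD}. If $\pa_t\mu_t=\frac12\Delta\mu_t-\dv(b_t\mu_t)$ with $b$ bounded and continuous, then
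\begin{equation}\label{eq:chain}
\frac{\rmd}{\rmd t}U(x,\mu_t)=\big\la\tfrac12\dv_{\tilde x}\pa_\mu U(x,\mu_t,\cdot)+\pa_\mu U(x,\mu_t,\cdot)\cdot b_t,\ \mu_t\big\ra .
\end{equation}
Moreover, $u^{N,i}(\bx)\triangleq U(x_i,m^i_\bx)$ is of class $C^2$, and for $j\ne i$
\begin{equation}\label{eq:proj}
D_ju^{N,i}=\frac{\pa_\mu U(x_i,m^i_\bx,x_j)}{N-1},\qquad
\Delta_ju^{N,i}=\frac{\dv_{\tilde x}\pa_\mu U(x_i,m^i_\bx,x_j)}{N-1}+O(N^{-2}).
\end{equation}

If $\beta$ is a smooth vector field, the semigroup $P_t$ generated by $\frac12\Delta+\beta\cdot D$ satisfies
\begin{equation}\label{eq:smoothing}
\|P_t\phi\|_{C^1}\le C(1+t^{-1/2})\|\phi\|_\infty,\qquad
\|P_t\phi\|_{C^{3/2}}\le C(1+t^{-3/4})\|\phi\|_\infty .
\end{equation}
We also use the linear $W^{2,p}$ and Schauder estimates \cite{GT} and the Leray--Schauder degree \cite{De}. For $N$ players, $(\cF_t)$ is the augmented filtration of independent Brownian motions $B^1,\dots,B^N$.

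\section{Discounted games and their equilibria}\label{sec:games}

The following assumption is in force throughout.

\begin{assum}\label{ass}
(i) The set $A$ is compact, $b$ and $f$ are continuous, and $b$ is Lipschitz in $x$. The minimum defining $H(x,p)$ is attained at a unique point $\hat\alpha(x,p)$.

(ii) $H$ is smooth, and $\pa_p^2H$ and $\pa_p^3H$ are bounded.

(iii) $F$ is Lipschitz on $\T\times\cP$.
\end{assum}

In particular, $\hat b(x,p)=b(x,\hat\alpha(x,p))$ is bounded.

\begin{defn}\label{def:eq}
A deterministic equilibrium from $\mu_0$ is a pair $(u,\mu)$, with $\mu\in C([0,\infty);\cP)$ starting at $\mu_0$, $u\in C^{1,2}$, and $u,Du$ bounded, such that
\begin{equation}\label{eq:mfg}
\begin{cases}
-\pa_tu+ru=\frac12\Delta u+H(x,Du)+F(x,\mu_t),\\
\pa_t\mu_t=\frac12\Delta\mu_t-\dv\big(\hat b(x,Du)\mu_t\big).
\end{cases}
\end{equation}
\end{defn}

For a given continuous flow, the first equation has a unique bounded solution, and the verification theorem shows that $\hat\alpha(X_t,Du_t(X_t))$ is the unique optimal control in (\ref{eq:game}). So Definition \ref{def:eq} describes all equilibria with a deterministic population flow.

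Now let $\tau>0$, and let $s_0,s_1,\dots$ be public signals with values in a finite set, independent of the initial states and noises of the players. The signal $s_j$ is revealed at time $j\tau$. It enters neither the dynamics nor the costs. Put $\cS_t\triangleq\sigma(s_j:j\tau\le t)$.

\begin{defn}\label{def:sun}
A sunspot equilibrium is an $(\cS_t)$-adapted pair $(u,\mu)$, with $\mu$ continuous and $u,Du$ uniformly bounded, that solves (\ref{eq:mfg}) on each period $[j\tau,(j+1)\tau)$ and satisfies
\[
u_{j\tau-}=\E[u_{j\tau}\,|\,\cS_{(j-1)\tau}],\qquad j\ge1 .
\]
\end{defn}

By the same verification argument, $\hat\alpha(X_t,Du_t(X_t))$ is optimal for a player who observes the signals, and $\mu_t$ is the conditional law of the optimal state given $\cS_t$. This is a particular kind of weak equilibrium in the sense of \cite{La}.

In the $N$-player game, player $i$ has the dynamics and cost (\ref{eq:game}), with $B^i$ in place of $B$ and $m^i_{X_t}$ in place of $\mu_t$. A \emph{solution of the Nash system} is a function $v\in C^2(\T^N;\R^N)$ satisfying (\ref{eq:nash}). By It\^o's formula, the feedbacks $\hat\alpha(x_i,D_iv^i(\bx))$ form a closed-loop Nash equilibrium from every initial state, with values $v^i$. The equilibrium trajectories solve
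\begin{equation}\label{eq:X}
\rmd X^j_t=\hat b\big(X^j_t,D_jv^j(X_t)\big)\rmd t+\rmd B^j_t,\qquad X_0=\bx .
\end{equation}
We call $v$ \emph{symmetric} if $v^i(\bx)$ is a function of $(x_i,m^i_\bx)$ that does not depend on $i$.

Let $U$ be a smooth solution of (\ref{eq:master}). The McKean--Vlasov equation with the Lipschitz drift $\hat b(x,DU(x,\mu))$ has a unique solution $(\mu_t)$ from each $\mu_0$, which depends continuously on $\mu_0$. We call it the \emph{flow of $U$}. By (\ref{eq:chain}), $(U(\cdot,\mu_t),\mu_t)$ is a deterministic equilibrium, as in \cite[Theorem 5.1]{SY}. The next lemma is the familiar reason why there is no other equilibrium on a finite horizon.

\begin{lem}\label{lem:finite}
Let $U$ be a smooth solution of (\ref{eq:master}), and let $(u,\mu)$ be a deterministic or sunspot equilibrium. If $u_T=U(\cdot,\mu_T)$ a.s.\ for some deterministic $T$, then $u_t=U(\cdot,\mu_t)$ on $[0,T]$, and $\mu$ is the flow of $U$ on $[0,T]$.
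\end{lem}

\begin{proof}
By (\ref{eq:chain}), the difference $w_t=u_t-U(\cdot,\mu_t)$ solves, within each period,
\begin{equation}\label{eq:dev}
\begin{split}
-\pa_tw+rw-\tfrac12\Delta w={}&H(x,Du)-H(x,DU)\\
&+\int\pa_\mu U(x,\mu_t,\tilde x)\cdot\big[\hat b(\tilde x,Du)-\hat b(\tilde x,DU)\big]\mu_t(\rmd\tilde x),
\end{split}
\end{equation}
and its jumps have conditional mean zero. The right side is bounded by $C\|Dw_t\|_\infty$. Let $a(t)$ be the essential supremum of $\|w_t\|_{C^1}$. Duhamel's formula and (\ref{eq:smoothing}) give $a(t)\le C\int_t^T(1+(s-t)^{-1/2})a(s)\rmd s$. Hence $a=0$.
\end{proof}

\section{Connection with the $N$-player game}\label{sec:nash}

\subsection{A continuation principle}

Fix a reference function $u\in C^2(\T^N;\R^N)$. Let $R^i$ be the right side of (\ref{eq:nash}) evaluated at $u$, minus $ru^i$. For $\theta\ge0$, denote by $(\mathrm N_\theta)$ the system (\ref{eq:nash}) with left side $rv^i+\theta(v^i-u^i)$. In terms of $w=v-u$, it reads
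\begin{equation}\label{eq:w}
(r+\theta)w^i=\tfrac12\sum_j\Delta_jw^i+\sum_j\hat b(x_j,D_jv^j)\cdot D_jw^i+Q^i+\Phi^i,
\end{equation}
where
\begin{align}
Q^i&\triangleq q^i\cdot D_iw^i,\qquad q^i\triangleq\int_0^1\big[\hat b(x_i,D_iu^i+sD_iw^i)-\hat b(x_i,D_iv^i)\big]\rmd s,\notag\\
\Phi^i&\triangleq R^i+\sum_{j\ne i}\big[\hat b(x_j,D_jv^j)-\hat b(x_j,D_ju^j)\big]\cdot D_ju^i .\label{eq:Phi}
\end{align}
The functions $q^i$ and $\Phi^i$ are bounded independently of $w$. We have
\begin{equation}\label{eq:Q}
|Q^i|\le\min\big\{2\|\hat b\|_\infty|D_iw^i|,\ \|\pa^2_pH\|_\infty|D_iw^i|^2\big\},\qquad \|w^i\|_\infty\le\frac{\|\Phi^i\|_\infty}{r+\theta},
\end{equation}
the second inequality by the maximum principle. Along (\ref{eq:X}),
\begin{equation}\label{eq:bsde}
\rmd w^i(X_t)=\big[(r+\theta)w^i-Q^i-\Phi^i\big](X_t)\rmd t+\sum_jD_jw^i(X_t)\cdot\rmd B^j_t .
\end{equation}
We write $Z^i_t\triangleq D_iw^i(X_t)$.

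\begin{lem}\label{lem:cont}
Let $\Theta$ be a seminorm on $C(\T^N;\R^N)$ with $\Theta(w)\le\max_i\|w^i\|_\infty$, and let $\delta>0$. Suppose that for every $\theta\ge0$, no $C^2$ solution of $(\mathrm N_\theta)$ has $\Theta(v-u)=\delta$. Then (\ref{eq:nash}) has a solution with $\Theta(v-u)<\delta$. If $u$ is symmetric, this solution can be chosen symmetric.
\end{lem}

\begin{proof}
Given $w\in C^1$, freeze the coefficients $\hat b(x_j,D_jv^j)$, $q^i$ and $\Phi^i$ in (\ref{eq:w}), and let $\mathcal T_\theta w$ solve the resulting $N$ linear equations. By the maximum principle, there is $\theta_1$ such that $\Theta(\mathcal T_{\theta_1}w)<\delta$ for all $w$. The frozen coefficients are uniformly bounded. So the $W^{2,p}$ estimates show that $\mathcal T$ is continuous on $[0,\theta_1]\times C^1$, with range in a compact subset of some ball $\{\|w\|_{C^1}<\Lambda\}$. By Schauder estimates, its fixed points give $C^2$ solutions of $(\mathrm N_\theta)$.

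Hence there is no fixed point on the boundary of the convex open set $O=\{\Theta(w)<\delta,\ \|w\|_{C^1}<\Lambda\}$. Since $\mathcal T_{\theta_1}$ maps $\overline O$ into $O$, we get $\deg(I-\mathcal T_0,O,0)=\deg(I-\mathcal T_{\theta_1},O,0)=1$. If $u$ is symmetric, the same argument applies in the closed subspace of symmetric functions, which $\mathcal T_\theta$ preserves.
\end{proof}

\subsection{Convergence near a solution of the master equation}

Let $U$ be a smooth solution of (\ref{eq:master}), and let $(\mu_t)$ be its flow from $\mu_0$. Set
\begin{gather*}
b_t(x)\triangleq\hat b(x,DU(x,\mu_t)),\qquad
K_t(x,\tilde x)\triangleq\pa_p^2H(\tilde x,DU(\tilde x,\mu_t))\,\pa_\mu U(x,\mu_t,\tilde x),\\
\cK_t\eta(x)\triangleq\int K_t(x,\tilde x)\cdot D\eta(\tilde x)\,\mu_t(\rmd\tilde x).
\end{gather*}
The linearization of (\ref{eq:dev}) at $w=0$ is
\begin{equation}\label{eq:lin}
-\pa_t\eta+r\eta=\tfrac12\Delta\eta+b_t\cdot D\eta+\cK_t\eta .
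\end{equation}

\begin{defn}
The solution $U$ is linearly determinate if, for every $\mu_0\in\cP$, the only solution of (\ref{eq:lin}) on $[0,\infty)$ that is bounded in $C^1(\T)$ is zero.
\end{defn}

For $t\le s$, let $\cR_{t,s}:C^1(\T)\to C^1(\T)$ be the backward solution operator of (\ref{eq:lin}).

\begin{lem}\label{lem:decay}
If $U$ is linearly determinate, there are $C>0$ and $c\in(0,r/2]$, independent of $\mu_0$, such that $\|\cR_{t,s}\|\le Ce^{-c(s-t)}$.
\end{lem}

\begin{proof}
By (\ref{eq:smoothing}) and Gronwall's lemma, $\|\cR_{t,s}\|\le Ce^{C(s-t)}$, and $\cR_{t,t+1}$ is uniformly bounded from $C^1$ to $C^{3/2}$. By the flow property, it suffices to find $n$ with $\sup_{\mu_0}\|\cR_{0,n}\|\le1/2$.

If there is no such $n$, there are solutions $\eta^n$ on $[0,n]$, along flows $\mu^n$, with $\|\eta^n_n\|_{C^1}=1$ and $\|\eta^n_0\|_{C^1}\ge1/2$. Let $a_n=\max_t\|\eta^n_t\|_{C^1}$. If $(a_n)$ has a bounded subsequence, pass to it and put $t_n=0$. Otherwise let $t_n$ attain the maximum; the growth bound then gives $n-t_n\to\infty$. In both cases, the functions $\eta^n_{t_n+\cdot}/a_n$ have norm at most $1$, and their norms at time $0$ are bounded below. A subsequence converges in $C^1(\T)$, locally uniformly in time, and we may assume that $\mu^n_{t_n}$ converges. The limit is a nonzero bounded solution of (\ref{eq:lin}), a contradiction.
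\end{proof}

\begin{rem}
If all flows of $U$ converge to one steady state, it is enough to check determinacy there, where it is a saddle-point condition in the spirit of \cite{BK}. Indeed, let $\eta\ne0$ be a bounded solution along some flow. Then $a_n=\sup_{t\ge n}\|\eta_t\|_{C^1}>0$. Choose $t_n\ge n$ with $\|\eta_{t_n}\|_{C^1}\ge a_n/2$. As above, a subsequence of $\eta_{t_n+\cdot}/a_n$ converges to a nonzero bounded solution at the steady state.
\end{rem}

\begin{thm}\label{thm:local}
Let Assumption \ref{ass} hold, and let $U$ be a smooth, linearly determinate solution of (\ref{eq:master}). There are $\delta_0,C,N_0>0$ such that the following holds for $N\ge N_0$.

(i) Every solution of (\ref{eq:nash}) with $\max_i\|v^i-u^{N,i}\|_\infty\le\delta_0$ satisfies $\max_i\|v^i-u^{N,i}\|_\infty\le C/N$.

(ii) There is a symmetric solution with this property.

(iii) For the solutions in (i) and every $T$, we have $\sup_\bx\sup_{t\le T}\E\,\cW_1(m_{X_t},\mu_t)\to0$ as $N\to\infty$, where $\mu$ is the flow of $U$ from $m_\bx$.
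\end{thm}

\begin{proof}
Take the reference function $u=(u^{N,i})_i$. By (\ref{eq:master}) and (\ref{eq:proj}), we have $|R^i|\le C/N$, and $|D_ju^i|\le C/N$ for $j\ne i$. Let $v$ solve $(\mathrm N_\theta)$, and put
\[
\delta=\max_i\|w^i\|_\infty,\qquad\gamma=\delta+1/N .
\]
We show that $\delta\le C/N$ whenever $\gamma$ is small enough, uniformly in $\theta$. This gives (i), and (ii) then follows from Lemma \ref{lem:cont}.

Fix $\bx$ and $T\ge1$. Let $X$ solve (\ref{eq:X}), and let $\mu$ be the flow of $U$ from $m_\bx$. No constant below depends on $N,\theta,v$ or $\bx$, and only those written $C_T$ depend on $T$. We write $o_T(1)$ for quantities that tend to zero with $\gamma$ for fixed $T$, with the same uniformity. We write $\err$ for any quantity bounded by $C_T/N+o_T(1)\gamma$. Finally, set
\[
\bar Z_t=\Big(\frac1N\sum_j|Z^j_t|^2\Big)^{1/2},\qquad d_t=\cW_1(m_{X_t},\mu_t).
\]

\emph{Step 1: first estimates.} We have $|Q^i|+|\Phi^i|\le C(|Z^i|+\bar Z+1/N)$. Apply It\^o's formula to $(w^i)^2$ on an interval $I$ of length one, and drop the term $2(r+\theta)(w^i)^2$, which has a favorable sign. This gives
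\[
\E\int_I|Z^i|^2\rmd t\le\delta^2+C\delta\,\E\int_I\Big(|Z^i|+\bar Z+\frac1N\Big)\rmd t\le C\gamma^2+\frac14\E\int_I\big(|Z^i|^2+\bar Z^2\big)\rmd t .
\]
Averaging over $i$ bounds $\E\int_I\bar Z^2$ by $C\gamma^2$, and the same bound follows for each $\E\int_I|Z^i|^2$. Since $\bx$ is arbitrary, the Markov property yields
\begin{equation}\label{eq:bmo}
\E\Big[\int_t^T|Z^i_s|^2\rmd s\,\Big|\,\cF_t\Big]\le C_T\gamma^2,\qquad
\Big\|\int_0^T|Z^i_s|^2\rmd s\Big\|_{L^2(\PP)}\le C_T\gamma^2,
\end{equation}
and likewise for $\bar Z$. The drift of $X^j$ is $b_t(X^j_t)+c^j_t$, with
\begin{equation}\label{eq:c}
|c^j_t|\le C\big(|Z^j_t|+d_t+1/N\big).
\end{equation}
Compare $X^j$ with the diffusion that has drift $b_t$, noise $B^j$ and initial point $x_j$. These diffusions are independent, and their expected empirical measure is $\mu_t$. The law of large numbers and Gronwall's lemma give
\begin{equation}\label{eq:d}
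\sup_{t\le T}\E\, d_t=o_T(1).
\end{equation}
Since $d_t$ is bounded, the same holds for its higher moments. Statement (iii) will follow from (i) and (\ref{eq:d}).

\emph{Step 2: linearization.} Define the random field
\[
\phi_t(x)\triangleq\frac1N\sum_jK_t(x,X^j_t)\cdot Z^j_t,
\]
and let $e^i_t=(Q^i+\Phi^i)(X_t)-\phi_t(X^i_t)$. By (\ref{eq:proj}), (\ref{eq:Phi}) and Taylor's formula,
\[
|e^i_t|\le C\big(1/N+d_t\bar Z_t+\bar Z_t^2+|Z^i_t|^2\big).
\]
Hence (\ref{eq:bmo}), (\ref{eq:d}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:e}
\Big\|\int_0^T|e^i_t|\rmd t\Big\|_{L^2(\PP)}\le\err\qquad\text{for every }i.
\end{equation}

\emph{Step 3: most players are not pivotal.} Let $P_{t,s}$ be the backward evolution operator of $\mathcal A_t=\frac12\Delta+b_t\cdot D-r-\theta$, and set
\[
\eta_t\triangleq\E\Big[\int_t^TP_{t,s}\phi_s\rmd s\,\Big|\,\cF_t\Big].
\]
Fix an integer $n>d/2+2$, and let $\mathsf H^n$ denote the Sobolev space of order $n$ on $\T$. Since $\|\phi_t\|_{\mathsf H^{n+2}}\le C\bar Z_t$, estimate (\ref{eq:bmo}) gives $\|\eta_t\|_{\mathsf H^{n+2}}\le C_T\gamma$ a.s. By martingale representation in $\mathsf H^n$,
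\[
\rmd\eta_t=-(\mathcal A_t\eta_t+\phi_t)\rmd t+\sum_j\zeta^j_t\cdot\rmd B^j_t,\qquad\eta_T=0 .
\]
Apply It\^o's formula to $\|\eta_t\|^2_{\mathsf H^n}$. The term with $\theta$ again has a favorable sign, so
\begin{equation}\label{eq:zeta}
\frac1N\sum_j\E\int_0^T\|\zeta^j_t\|^2_{\mathsf H^n}\rmd t\le\frac{C_T\gamma^2}N\le\err^2 .
\end{equation}

Let $\chi^i_t=w^i(X_t)-\eta_t(X^i_t)$. By (\ref{eq:bsde}) and the It\^o--Wentzell formula,
\[
\rmd\chi^i_t=\big[(r+\theta)\chi^i_t-\tilde e^i_t\big]\rmd t+\sum_j\Xi^{ij}_t\cdot\rmd B^j_t,\qquad|\chi^i_T|\le\delta,
\]
where
\[
\tilde e^i=e^i+c^i\cdot D\eta(X^i)+\dv\zeta^i(X^i),\qquad \Xi^{ii}=Z^i-D\eta(X^i)-\zeta^i(X^i).
\]
By (\ref{eq:bmo})--(\ref{eq:zeta}), we have $\frac1N\sum_i\E(\int_0^T|\tilde e^i|\rmd t)^2\le\err^2$. Since $\theta\ge0$,
\[
e^{-rt}|\chi^i_t|\le\E\Big[e^{-rT}\delta+\int_0^T|\tilde e^i_s|\rmd s\,\Big|\,\cF_t\Big].
\]
It\^o's formula for $e^{-2rt}(\chi^i_t)^2$, Doob's inequality and (\ref{eq:zeta}) now give
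\begin{equation}\label{eq:Zeta}
\frac1N\sum_i\E\int_0^Te^{2r(T-t)}\big|Z^i_t-D\eta_t(X^i_t)\big|^2\rmd t\le C\delta^2+\err^2 .
\end{equation}
Here $C$ does not depend on $T$.

\emph{Step 4: contraction.} Write $\phi_t=\cK_t\eta_t+\sigma_t$, with
\[
\sigma_t=\frac1N\sum_jK_t(\cdot,X^j_t)\cdot\big(Z^j_t-D\eta_t(X^j_t)\big)+\int K_t(\cdot,\tilde x)\cdot D\eta_t(\tilde x)\,(m_{X_t}-\mu_t)(\rmd\tilde x).
\]
By (\ref{eq:d}) and (\ref{eq:Zeta}), the function $a(t)=e^{r(T-t)}\E\|\sigma_t\|_{C^1}$ satisfies $\|a\|_{L^2(0,T)}\le C\delta+\err$. The operators $\mathcal A_t$ and $\cK_t$ are deterministic. So we may apply Duhamel's formula to $s\mapsto\E[\eta_s|\cF_t]$, and obtain
\[
\eta_t=\E\Big[\int_t^Te^{-\theta(s-t)}\cR_{t,s}\sigma_s\rmd s\,\Big|\,\cF_t\Big].
\]
Lemma \ref{lem:decay} and the Cauchy--Schwarz inequality give $\E\|\eta_t\|_{C^1}\le Ce^{-c(T-t)}\delta+\err$. Returning to (\ref{eq:bsde}), we find for every $i$ that
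\[
|w^i(\bx)|\le e^{-rT}\delta+\E\int_0^Te^{-rt}\big(C\|\eta_t\|_{C^1}+\|\sigma_t\|_\infty+|e^i_t|\big)\rmd t\le Ce^{-cT}\delta+\err .
\]
Choose $T$ with $Ce^{-cT}\le1/4$, and then take $\gamma$ so small that $o_T(1)\le1/4$. The supremum over $i$ and $\bx$ gives $\delta\le\delta/2+C_T/N$.
\end{proof}

\section{A game with a unique deterministic equilibrium}\label{sec:example}

From now on $d=1$, the rate $r>0$ is arbitrary, and $\rho\triangleq r+1$. A prime denotes $\pa_x$. The game depends on parameters that are chosen in the following order: first $\tau>0$ small, then $k$ large, then $\eps\in(0,1/k]$ small. Constants $C$ depend only on $r$. Constants $C_\tau$ depend only on $r$ and $\tau$. Constants $C_\eps$ may depend on all the parameters, but not on $N$.

\subsection{Three ingredients}

The first ingredient is the nonlinearity in (\ref{eq:toy}). Let $e_1=(1,0)$ and $y^{\pm1}=(\pm1,1)$.

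\begin{lem}\label{lem:g}
There are $g\in C_c^\infty(\R^2;\R^2)$ and $\delta_1\in(0,1/10)$ with the following properties.

(i) $g(y)=0$ if $|y|\le3\delta_1$, and $g(y)=\rho y^s+se_1$ if $|y-y^s|\le3\delta_1$, for $s=\pm1$.

(ii) If $y$ is bounded on $[t_0,\infty)$, $\dot y=\rho y-g(z)$, and $|z_t-y_t|\le\sigma$ for all $t\ge t_0$, then $|y_t|\le C\sigma$ for all $t\ge t_0$.
\end{lem}

\begin{proof}
Move the two points $y^s$ to $-se_1/\rho$ along smooth paths that avoid the origin and do not collide. Take a compactly supported time-dependent vector field that vanishes near the origin and, near each moving point, equals the velocity of that point. Its time-one map $\Gamma$ is a diffeomorphism of $\R^2$. It is the identity near $0$ and outside a compact set, and $\Gamma(y)=y-y^s-se_1/\rho$ near $y^s$. Define
\[
g(y)\triangleq\rho y-\rho\,D\Gamma(y)^{-1}\Gamma(y).
\]
Then (i) holds for small $\delta_1$. In (ii) we have $|\frac{\rmd}{\rmd t}\Gamma(y_t)-\rho\Gamma(y_t)|\le C\sigma$. Boundedness forces $|\Gamma(y_t)|\le C\sigma$. The claim follows because $\Gamma^{-1}$ is Lipschitz and fixes $0$.
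\end{proof}

The second ingredient is the uncontrolled motion of a player. It has an eigenfunction that is close to $\pm1$ most of the time.

\begin{lem}\label{lem:psi}
For every $\tau\in(0,1)$ there are a circle $\T=\R/\ell\mathbb Z$, a smooth $\beta:\T\to\R$ and a smooth $\psi=(\psi_1,\psi_2):\T\to[-1,1]^2$ with the following properties. The operator $L\triangleq\frac12\pa_{xx}+\beta\pa_x$ is symmetric with respect to a probability measure $\bar\mu=\bar m\,\rmd x$. The functions $\beta$ and $\bar m$ have period $\ell/4$. For some $c_0\in[1/2,2]$,
\begin{gather}
L\psi=-\psi,\qquad\la\psi'\otimes\psi',\bar\mu\ra=2\la\psi\otimes\psi,\bar\mu\ra=c_0I,\label{eq:psi}\\
|\psi_1'|^2\ge1/\tau\quad\text{wherever }|\psi_1|\le1-\tau.\label{eq:fast}
\end{gather}
\end{lem}

\begin{proof}
For a large integer $n$, consider the closed curve
\[
\{(a_1,a_2):\ a_1^{2n}+a_2^{2n}+(a_1^2+a_2^2)/n=1\}.
\]
It lies in $[-1,1]^2$ and outside the disc $\{|a|^2<1/2\}$. Its curvature $\mathfrak c$ is positive. Let $\mathbf n$ be its outer normal. Parametrize it counterclockwise by $\psi$, with speed $|\psi'|^2=2\psi\cdot\mathbf n/\mathfrak c$, and let $\ell$ be the period. Then $\frac12\psi''\cdot\mathbf n=-\psi\cdot\mathbf n$. So $\frac12\psi''+\psi$ is tangent to the curve, and we define $\beta$ by $\frac12\psi''+\psi=-\beta\psi'$.

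The positive function $\det(\psi,\psi')$ has logarithmic derivative $-2\beta$. Hence $L$ is symmetric for $\bar m=\mathrm{const}/\det(\psi,\psi')$, and $\bar m'=2\beta\bar m$. The shift by $\ell/4$ rotates $\psi$ by a right angle. This symmetry and an integration by parts give (\ref{eq:psi}) with $c_0=\la|\psi|^2,\bar\mu\ra$.

Over $|a_1|\le1-\tau$ the curve consists of two graphs. By implicit differentiation, they converge in $C^2$ to the constants $\pm1$ as $n\to\infty$. On these arcs $\mathfrak c\to0$, $\psi\cdot\mathbf n\to1$, and the tangent becomes horizontal. This proves (\ref{eq:fast}).
\end{proof}

The third ingredient is a pair of moments of the population that relax quickly and respond to the current control.

\begin{lem}\label{lem:phi}
Fix $\tau$. For arbitrarily large $k$, there are smooth $\varphi:\T\to\R^2$ and $\kappa:\T\to(0,\infty)$ with
\[
L\varphi=-k\varphi,\qquad\la\kappa\,\varphi'\otimes\psi',\bar\mu\ra=I,\qquad\la\kappa^2|\varphi'|^2,\bar\mu\ra\le8000,\qquad\|\kappa\|_\infty+\|\varphi'\|_\infty\le C_\tau .
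\]
\end{lem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. On the subspace of $L^2(\bar\mu;\mathbb C)$ defined by $\chi(x+\ell/4)=\mathrm i\chi(x)$, the operator $-L$ has eigenfunctions $\chi$ with eigenvalues $k\to\infty$. The function $\tilde\chi=\sqrt{\bar m}\,\chi'$ solves
\[
\tilde\chi''+2k\tilde\chi=(\beta^2-\beta')\tilde\chi .
\]
Write $\tilde\chi=\sum a_je^{\mathrm i\omega_jx}$, where $\omega_j=2\pi j/\ell$ and $j\equiv1\pmod4$, and normalize so that $\sum|a_j|^2=1$. The equation gives $\sum(2k-\omega_j^2)^2|a_j|^2\le C_\tau$. Let $j_0$ minimize $|2k-\omega_j^2|$. The numbers $|j|$ are distinct, and for $j\ne j_0$
\[
|2k-\omega_j^2|\ge\tfrac12|\omega_j^2-\omega_{j_0}^2|\ge C_\tau^{-1}|j_0|\,\big||j|-|j_0|\big| .
\]
Therefore $\sum_{j\ne j_0}|a_j|\le C_\tau/|j_0|\to0$. After multiplication by a constant of modulus one, $\tilde\chi-e^{\mathrm i\omega_{j_0}x}\to0$ uniformly. In real notation, $|\tilde\chi|<2$ for large $k$, and $\tilde\chi\rightharpoonup0$, $\tilde\chi\otimes\tilde\chi\rightharpoonup\frac12I$ weakly.

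Put $\tilde\psi=\sqrt{\bar m}\,\psi'$ and
\[
\kappa\triangleq2\big(|\tilde\psi|^2+1/\ell\big)^{1/2}+\tilde\chi\cdot\tilde\psi>0 .
\]
Then $\int\kappa^2\rmd x\le16(2c_0+1)\le80$, and
\[
G\triangleq\la\kappa\,\chi'\otimes\psi',\bar\mu\ra=\int\kappa\,\tilde\chi\otimes\tilde\psi\,\rmd x\longrightarrow\frac12\int\tilde\psi\otimes\tilde\psi\,\rmd x=\frac{c_0}2I .
\]
For large $k$ we have $\|G^{-1}\|\le5$, and $\varphi=G^{-1}\chi$ has the required properties.
\end{proof}

\subsection{The game and its master equation}

Let $\bar p=(\|g\|_\infty+2)\|\psi'\|_\infty$. Choose a smooth even function $h$ with $h(p)=p^2/2$ for $|p|\le\bar p$ and $0<h''\le1$, such that $h''$ and $h'''$ decay exponentially. Its Legendre transform $h^*$ is continuous on $A\triangleq[-\|h'\|_\infty,\|h'\|_\infty]$. We set
\[
b(x,a)=\beta(x)+\eps\kappa(x)a,\qquad f(x,a)=\eps\kappa(x)h^*(a),
\]
so that
\begin{equation}\label{eq:H}
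H(x,p)=\beta(x)p-\eps\kappa(x)h(p),\qquad\hat b(x,p)=\beta(x)-\eps\kappa(x)h'(p).
\end{equation}
Define
\[
z(\mu)\triangleq-\frac k\eps\la\varphi,\mu\ra,\qquad M(\mu)\triangleq\la\kappa\,\varphi'\otimes\psi',\mu\ra,\qquad W(z)\triangleq\int_0^\infty g(e^{-t}z)\rmd t .
\]
Then $z(\bar\mu)=0$ and $M(\bar\mu)=I$. Since $g$ is supported in an annulus, $W$ is smooth, and $W$ and $DW$ are bounded. Moreover, $W(z)=0$ for $|z|\le3\delta_1$, and $DW(z)z=g(z)$. With $z=z(\mu)$, we put
\begin{align}
U(x,\mu)&\triangleq\frac1k\psi(x)\cdot W(z),\label{eq:U}\\
F(x,\mu)&\triangleq\psi(x)\cdot g(z)+\frac1k\psi(x)\cdot\big[\rho I-DW(z)M(\mu)\big]W(z)+\frac{\eps\kappa(x)}{2k^2}\big(\psi'(x)\cdot W(z)\big)^2.\label{eq:F}
\end{align}
Thus $F$ is a smooth function of $x$ and of six moments of $\mu$. Assumption \ref{ass} holds, and
\begin{equation}\label{eq:Fapprox}
|F(x,\mu)-\psi(x)\cdot g(z(\mu))|\le C_\tau/k .
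\end{equation}

If a population has drift $\hat b(x,p_t(x))$, then $z_t=z(\mu_t)$ solves
\begin{equation}\label{eq:z}
\dot z_t=k(J_t-z_t),\qquad J_t\triangleq\la\kappa\varphi'h'(p_t),\mu_t\ra .
\end{equation}
Here $|J_t|\le\bar J\triangleq\|\kappa\varphi'\|_\infty\|h'\|_\infty\le C_\tau$. For large $k$ we have $|U'|\le\bar p$, so the choice $p=U'$ gives $kJ=M(\mu)W(z)$. The integral in (\ref{eq:master}) therefore equals
\[
\frac1k\psi\cdot DW(z)\big[M(\mu)W(z)-kz\big].
\]
Since also $LU=-U$, formula (\ref{eq:F}) says exactly that \emph{$U$ solves the master equation} (\ref{eq:master}).

For $N$ players with drifts $\hat b(X^j_t,p^j_t)$, where the $p^j$ are arbitrary adapted processes, It\^o's formula gives the counterpart of (\ref{eq:z}) for $z_t=z(m_{X_t})$:
\begin{equation}\label{eq:zN}
z_t=e^{-kt}z_0+\int_0^tke^{-k(t-s)}J_s\rmd s+\xi_t,\qquad J_t=\frac1N\sum_j(\kappa\varphi')(X^j_t)h'(p^j_t).
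\end{equation}
Here $\xi_t$ is a stochastic integral with $\E|\xi_t|^2\le C_\eps/N$. The next lemma fixes $\eps$.

\begin{lem}\label{lem:M}
If $\eps$ is small enough, there is a closed neighborhood $\cM$ of $\bar\mu$ on which
\begin{equation}\label{eq:M}
\|M(\mu)-I\|\le1/k,\qquad\la\kappa^2|\varphi'|^2,\mu\ra\le10^4,\qquad|z(\mu)|\le2\bar J,
\end{equation}
and which has the following properties, whatever controls are used.

(i) A population flow that starts at $\bar\mu$ stays in $\cM$. Every population flow lies in $\cM$ from a time $T_1$ on, where $T_1$ depends neither on the controls nor on $\mu_0$.

(ii) For $N$ players, $\limsup_{t\to\infty}\PP(m_{X_t}\notin\cM)\le C_\eps/N$. If $m_{X_0}\in\cM$, then $\PP(m_{X_t}\notin\cM)\le C_\eps/N$ for all $t\ge1/k$.
\end{lem}

\begin{proof}
Let $(\chi_j)_{j\ge1}$ be the nonconstant elements of a real eigenbasis of $-L$, with eigenvalues $\lambda_j\ge\lambda_1>0$. The function
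\[
\cN(\mu)=\Big(\sum_j2^{-j}\|\chi_j\|_{C^1}^{-2}\la\chi_j,\mu\ra^2\Big)^{1/2}
\]
is continuous on $\cP$ and vanishes only at $\bar\mu$. By compactness there is $\nu>0$, independent of $\eps$, such that the first two bounds in (\ref{eq:M}) hold when $\cN(\mu)\le\nu$. Let $\cM=\{\cN\le\nu,\ |z|\le2\bar J\}$.

All drifts are within $C_\tau\eps$ of $\beta$. Variation of constants in each mode gives
\[
\cN(m_{X_t})\le e^{-\lambda_1t}\cN(m_{X_0})+C_\tau\eps+\tilde\xi_t,\qquad\E\tilde\xi_t^2\le C_\tau/N,
\]
and the same inequality without $\tilde\xi_t$ for a population flow. Choose $\eps\le1/k$ with $C_\tau\eps\le\frac12(1-e^{-\lambda_1/k})\nu$. By (\ref{eq:z}) and (\ref{eq:zN}), we also have $|z_t|\le e^{-kt}|z_0|+(1-e^{-kt})\bar J+|\xi_t|$, with $\xi_t=0$ for a population flow. This proves (i). In both cases of (ii), the deterministic parts of the two bounds are below $\nu$ and $2\bar J$ by margins independent of $N$, and Chebyshev's inequality applies.
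\end{proof}

\subsection{Uniqueness}

The next lemma reduces the problem of one player to (\ref{eq:toy}). We state it for flows adapted to the signals of Definition \ref{def:sun}, which includes deterministic flows.

\begin{lem}\label{lem:br}
Let $k$ be large, and let $\mu$ be a continuous $(\cS_t)$-adapted flow. There is a unique adapted $u$, bounded in $C^1(\T)$, that solves the first equation of (\ref{eq:mfg}) with the jump condition of Definition \ref{def:sun}. It satisfies
\begin{equation}\label{eq:br}
\|u_t'-y_t\cdot\psi'\|_\infty\le\frac{C_\tau}k,\qquad y_t\triangleq\E\Big[\int_t^\infty e^{-\rho(s-t)}g(z(\mu_s))\rmd s\,\Big|\,\cS_t\Big].
\end{equation}
On each period, $u'$ is H\"older continuous in $(t,x)$, uniformly in $\mu$. The map $\mu\mapsto u'$ is continuous for uniform convergence on bounded time intervals.
\end{lem}

\begin{proof}
Let $P_t$ be the semigroup of $L$. The equation is equivalent to
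\[
u_t=\E\Big[\int_t^\infty e^{-r(s-t)}P_{s-t}\big(F(\cdot,\mu_s)-\eps\kappa h(u_s')\big)\rmd s\,\Big|\,\cS_t\Big].
\]
By (\ref{eq:smoothing}), the right side is $C_\tau\eps$-Lipschitz in $u$ for both norms $\sup\|u_t\|_{C^1}$ and $\sup e^{-rt/2}\|u_t\|_{C^1}$, where the suprema are over times and signals. It is a contraction for large $k$. This gives existence, uniqueness, the bound $\|u_t\|_{C^1}\le C_\tau$, and continuity in $\mu$. The regularity follows from (\ref{eq:smoothing}) and parabolic Schauder estimates. Finally, (\ref{eq:br}) follows from (\ref{eq:Fapprox}) and $P_t\psi=e^{-t}\psi$.
\end{proof}

\begin{thm}\label{thm:unique}
For $k$ large and $\eps$ as in Lemma \ref{lem:M}, the game (\ref{eq:H}), (\ref{eq:F}) has the following properties.

(i) From every $\mu_0\in\cP$ there is exactly one deterministic equilibrium, the one generated by $U$.

(ii) There is $T_*$, independent of $\mu_0$, such that $u_t=0$ for $t\ge T_*$. Moreover, $\mu_t\to\bar\mu$ exponentially fast in total variation, uniformly in $\mu_0$.

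(iii) $U$ is the only smooth solution of (\ref{eq:master}), and it is linearly determinate.
\end{thm}

\begin{proof}
Let $(u,\mu)$ be any deterministic equilibrium, and let $y$ be as in (\ref{eq:br}). Then $|y_t|\le\|g\|_\infty$, and $\dot y=\rho y-g(z)$ is bounded by $C$. The function $h'$ is $1$-Lipschitz, and $h'(y_t\cdot\psi')=y_t\cdot\psi'$. So (\ref{eq:br}) and (\ref{eq:M}) give
\[
|J_t-y_t|\le|M(\mu_t)y_t-y_t|+C_\tau/k\le C_\tau/k,\qquad t\ge T_1 .
\]
By (\ref{eq:z}), $|\frac{\rmd}{\rmd t}(z-y)+k(z-y)|\le C_\tau$ for $t\ge T_1$. Hence $|z_t-y_t|\le C_\tau/k$ for $t\ge T_*\triangleq T_1+1$. Lemma \ref{lem:g}(ii) now yields
\[
|z_t|\le C_\tau/k\le\delta_1,\qquad t\ge T_* .
\]
For such $t$, the functions $F$, $U$ and $\pa_\mu U$ vanish at $\mu_t$. Since $H(x,0)=0$, it follows that $u_t=0=U(\cdot,\mu_t)$. Lemma \ref{lem:finite} then proves (i). After $T_*$ the population follows the diffusion with generator $L$, which proves (ii).

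Any smooth solution $\tilde U$ of (\ref{eq:master}) generates an equilibrium with $u_0=\tilde U(\cdot,\mu_0)$, so $\tilde U=U$ by (i). Finally, $\cK_t=0$ for $t\ge T_*$. By the maximum principle, a bounded solution of (\ref{eq:lin}) vanishes for $t\ge T_*$. It vanishes at earlier times because $\eta_t=\cR_{t,T_*}\eta_{T_*}$.
\end{proof}

\section{Sunspots and failure of convergence}\label{sec:sun}

We keep the game of Section \ref{sec:example}. Write $z=(z^{(1)},z^{(2)})$. Since $z$ is Lipschitz and $z(\bar\mu)=0$, there is $c_*>0$ such that
\begin{equation}\label{eq:far}
z^{(2)}(\mu)\ge\tfrac12\quad\Longrightarrow\quad\cW_1(\mu,\bar\mu)\ge c_* .
\end{equation}
The constant $c_*$ is small, but it depends only on the game. The only deterministic equilibrium from $\bar\mu$ is $(u,\mu)\equiv(0,\bar\mu)$.

\subsection{A sunspot equilibrium}

Let $(s_j)$ be a Markov chain on $\{-1,1\}$ with $\E[s_{j+1}|s_j]=e^{-\tau}s_j$. Write $s(t)=s_j$ for $t\in[j\tau,(j+1)\tau)$.

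\begin{thm}\label{thm:sunspot}
For $\tau$ small, $k$ large and $\eps$ as in Lemma \ref{lem:M}, the game has a sunspot equilibrium with $\mu_0=\bar\mu$ such that, for every realization of the chain,
\[
\cW_1(\mu_t,\bar\mu)\ge c_*\qquad\text{for all }t\ge1 .
\]
Moreover, $|z(\mu_t)-y^{s_j}|\le3\delta_1$ for all $j\ge0$ and $t\in[j\tau+\tau^2,(j+1)\tau]$.
\end{thm}

\begin{proof}
We regard an adapted field $p_t(x)$ as an element of a countable product of copies of $C([0,\tau]\times\T)$, one for each finite history of the chain. Let $\mathcal C$ be the set of fields such that, at every time and for every history, there is $y\in\R^2$ with
\[
|y-y^{s(t)}|\le\delta_1,\qquad\|p_t-y\cdot\psi'\|_\infty\le k^{-1/2}.
\]
This set is nonempty, closed and convex. Given $p\in\mathcal C$, let $\mu$ be the flow from $\bar\mu$ with drift $\hat b(x,p_t)$, and let $u$ be given by Lemma \ref{lem:br}. By Girsanov's theorem and that lemma, the map $p\mapsto u'$ is continuous and has relatively compact range. We check that it preserves $\mathcal C$.

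By Lemma \ref{lem:M}, $\mu_t\in\cM$ for all $t$. Therefore
\begin{equation}\label{eq:J}
|J_t-y^{s(t)}|\le\delta_1+2/k+C_\tau k^{-1/2}\le2\delta_1 .
\end{equation}
From (\ref{eq:z}) and $z_0=0$ we get $|z_t|\le2$. It follows that
\begin{equation}\label{eq:track}
|z_t-y^{s_j}|\le2\delta_1+4e^{-k\tau^2}\le3\delta_1,\qquad t\in[j\tau+\tau^2,(j+1)\tau].
\end{equation}
So $g(z_t)=\rho y^{s(t)}+s(t)e_1$, except on an interval of length $\tau^2$ in each period. Also,
\[
\big|\E[s(t')|\cS_t]-e^{-(t'-t)}s(t)\big|\le\tau,\qquad t'\ge t.
\]
Hence the process $y_t$ in (\ref{eq:br}) is within $C\tau$ of
\[
\int_0^\infty e^{-\rho\sigma}\big((\rho+1)e^{-\sigma}s(t),\ \rho\big)\rmd\sigma=y^{s(t)} .
\]
If $C\tau\le\delta_1$ and $k$ is large, (\ref{eq:br}) shows that $u'\in\mathcal C$.

The Schauder--Tychonoff theorem gives a fixed point, which is a sunspot equilibrium satisfying (\ref{eq:track}). By (\ref{eq:z}) and (\ref{eq:J}), we have $z^{(2)}_t\ge(1-e^{-kt})(1-2\delta_1)\ge1/2$ for $t\ge1$. Now apply (\ref{eq:far}).
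\end{proof}

\subsection{Nash equilibria that do not converge}

The $N$-player game has no external signal. However, by Lemma \ref{lem:psi}, the process $\psi_1(X^1_t)$ is close to a two-state chain, and player $1$ can change its law only slightly. We show that the other players can coordinate on it. Set
\[
Y(x)\triangleq(\psi_1(x),1),\qquad\cG\triangleq\{\bx\in\T^N:m_\bx\in\cM\}.
\]
By the law of large numbers, $\bar\mu^{\otimes N}(\cG)\to1$.

\begin{thm}\label{thm:leader}
Let $\tau$ be small, $k$ large and $\eps$ as in Lemma \ref{lem:M}. For every sufficiently large $N$, the Nash system (\ref{eq:nash}) has a solution $v$ with the following properties.

(i) $|v^i(\bx)-\psi_1(x_i)\psi_1(x_1)-\psi_2(x_i)|\le C\tau$ for all $i\ge2$ and $\bx\in\cG$.

(ii) $\|v^i-u^{N,i}\|_{L^2(\bar\mu^{\otimes N})}\ge1/3$ for all $i\ge2$, where $u^{N,i}(\bx)=U(x_i,m^i_\bx)$.

(iii) From every initial state, the equilibrium trajectories satisfy
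\[
\lim_{T\to\infty}\frac1T\int_0^T\mathbf 1\{\cW_1(m_{X_t},\bar\mu)\ge c_*\}\rmd t\ge0.99\qquad\text{a.s.}
\]
\end{thm}

\begin{proof}
We apply Lemma \ref{lem:cont} with
\[
u^1=0,\qquad u^i(\bx)=\psi(x_i)\cdot Y(x_1)\quad(i\ge2),\qquad\Theta(w)=\max_{i\ge2}\sup_\cG|w^i| .
\]
We claim that there is $\delta\in(0,1)$, depending only on $r$, such that every solution of every system $(\mathrm N_\theta)$ satisfies
\begin{equation}\label{eq:claim}
\Theta(w)\le\delta\quad\Longrightarrow\quad\Theta(w)\le C\tau .
\end{equation}
We assume that $\tau\le\delta_1$. We take $k$, and then $N$, so large that each of the finitely many terms $C_\tau/k$ and $C_\eps/N$ below is at most $\tau$.

Let $v$ solve $(\mathrm N_\theta)$ with $\Theta(w)\le\delta$, and let $X$ solve (\ref{eq:X}) from $\bx\in\cG$. Write $Y_t=Y(X^1_t)$ and $z_t=z(m_{X_t})$, and set
\[
\MM[\vartheta]\triangleq\E\int_0^\infty e^{-rt}\vartheta_t\rmd t,\qquad\pi\triangleq\MM\big[\mathbf 1\{|z-Y|>\delta_1\}\big].
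\]
Lemma \ref{lem:M}(ii) gives
\begin{equation}\label{eq:out}
\MM[\mathbf 1\{X\notin\cG\}]\le1/k+C_\eps/N .
\end{equation}

\emph{Step 1: the source term.} Let $L_j$ denote $L$ acting on $x_j$. For $i\ge2$, (\ref{eq:psi}) gives
\[
ru^i-\sum_jL_ju^i=\psi(x_i)\cdot g^0(x_1),\qquad g^0\triangleq\rho Y+\psi_1e_1 .
\]
Only $j=1$ contributes to the sum in (\ref{eq:Phi}), and that term is bounded by $C_\tau\eps$. Using (\ref{eq:H}), (\ref{eq:Fapprox}) and $|z(m^i_\bx)-z(m_\bx)|\le C_\eps/N$, we obtain on all of $\T^N$
\[
|\Phi^i|\le\sqrt2\,\big|g(z(m_\bx))-g^0(x_1)\big|+C\tau,\qquad i\ge2 .
\]
In particular $|\Phi^i|\le C$. By (\ref{eq:Q}), we also have $|w^i|\le C$ and $|Q^i|\le C_\tau k^{-1}|Z^i|^2$.

If $|\psi_1(X^1_t)|\ge1-\tau$ and $|z_t-Y_t|\le\delta_1$, then Lemma \ref{lem:g}(i) gives $|g(z_t)-g^0(X^1_t)|\le C\tau$. The drift of $X^1$ is within $C_\tau\eps$ of $\beta$. So It\^o's formula for $e^{-rt}\psi_1(X^1_t)^2$ yields $\MM[\psi_1'(X^1)^2]\le C$. By (\ref{eq:fast}), $\MM[\mathbf 1\{|\psi_1(X^1)|<1-\tau\}]\le C\tau$. Therefore
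\begin{equation}\label{eq:S1}
\MM[|\Phi^i|]\le C(\pi+\tau),\qquad i\ge2 .
\end{equation}

\emph{Step 2: the controls.} Apply It\^o's formula to $e^{-rt}w^i(X_t)^2$, using (\ref{eq:bsde}). For $i\ge2$ we get
\[
\MM[|Z^i|^2]\le2\,\MM\big[|w^i|(|Q^i|+|\Phi^i|)\big].
\]
For large $k$, the term with $Q^i$ is at most half of the left side. In the other term, we use $|w^i|\le\delta$ on $\cG$, and (\ref{eq:out}) off $\cG$. Together with (\ref{eq:S1}), this gives
\begin{equation}\label{eq:S2}
\MM[|Z^i|^2]\le C(\delta\pi+\tau),\qquad i\ge2 .
\end{equation}

\emph{Step 3: the population.} Formula (\ref{eq:zN}) holds with $p^j_t=\psi'(X^j_t)\cdot Y_t+Z^j_t$ for $j\ge2$. Player $1$ contributes at most $C_\tau/N$ to $J_t$. If $X_t\in\cG$, then (\ref{eq:M}) and the Cauchy--Schwarz inequality give
\[
|J_t-Y_t|\le\frac2k+100\Big(\frac1N\sum_{j\ge2}|Z^j_t|^2\Big)^{1/2}+\frac{C_\tau}N .
\]
It matters here that the constant $100$ does not depend on $\tau$. Off $\cG$ we have $|J_t-Y_t|\le C_\tau$. By (\ref{eq:out}) and (\ref{eq:S2}),
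\[
\MM[|J-Y|^2]\le C(\delta\pi+\tau).
\]
Next, (\ref{eq:zN}) can be written as
\[
z_t-Y_t=e^{-kt}(z_0-Y_t)+\int_0^tke^{-k(t-s)}\big[(J_s-Y_s)+(Y_s-Y_t)\big]\rmd s+\xi_t .
\]
We have $|z_0|\le2\bar J\le C_\tau$ and $\E|Y_t-Y_s|^2\le C_\tau|t-s|$. Jensen's inequality and Fubini's theorem give
\[
\delta_1^2\pi\le\MM[|z-Y|^2]\le4\,\MM[|J-Y|^2]+\frac{C_\tau}k+\frac{C_\eps}N\le C(\delta\pi+\tau).
\]
The last constant depends only on $r$. Fix $\delta$ with $C\delta\le\delta_1^2/2$. Then
\begin{equation}\label{eq:pi}
\pi\le C\tau .
\end{equation}
By (\ref{eq:bsde}), (\ref{eq:S1}) and (\ref{eq:S2}), we have $|w^i(\bx)|\le\MM[|Q^i|+|\Phi^i|]\le C\tau$ for $i\ge2$. This proves (\ref{eq:claim}).

\emph{Step 4: conclusion.} Choose $\tau$ with $C\tau<\delta$. By (\ref{eq:claim}), Lemma \ref{lem:cont} applies. It gives a solution of (\ref{eq:nash}) with $\Theta(w)<\delta$, hence with $\Theta(w)\le C\tau$. This is (i).

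By (\ref{eq:psi}), $\|u^i\|^2_{L^2(\bar\mu^{\otimes N})}\ge\la\psi_2^2,\bar\mu\ra\ge1/4$ for $i\ge2$. Moreover $|U|\le C/k$, $|w^i|\le C$ and $\bar\mu^{\otimes N}(\cG)\to1$. So (ii) follows from (i) if $\tau$ is small.

Finally, $X$ is a nondegenerate diffusion on $\T^N$. It has a unique invariant probability $\Pi$, and the ergodic theorem holds from every initial state. By Lemma \ref{lem:M}(ii), $\Pi(\cG^c)\le C_\eps/N$. The inequality $|z-Y|\le\delta_1$ implies $z^{(2)}\ge1/2$. Integrating (\ref{eq:pi}) over $\bx\in\cG$ with respect to $\Pi$, and using invariance, we find
\[
\Pi\big(z^{(2)}(m_\bx)<\tfrac12\big)\le rC\tau+\Pi(\cG^c)\le0.01
\]
for small $\tau$ and large $N$. In view of (\ref{eq:far}), this proves (iii).
\end{proof}

\begin{rem}
The conditions on $\tau$, $k$ and $\eps$ were imposed in the same order in Theorems \ref{thm:unique}, \ref{thm:sunspot} and \ref{thm:leader}, so all three hold for one game. By Theorems \ref{thm:local} and \ref{thm:unique}(iii), this game also has, for large $N$, a symmetric Nash equilibrium whose values are within $C/N$ of $U$. In particular, the closeness hypothesis in Theorem \ref{thm:local}(i) cannot be removed by assuming uniqueness and global exponential stability of the deterministic equilibrium. We do not know whether a sequence of \emph{symmetric} solutions of (\ref{eq:nash}) can fail to converge under these assumptions.
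\end{rem}

\end{document}
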